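# A Short Convergence Proof for Federated Learning on Time-Evolving Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual Federated Learning (CFL) models federated training in which the clients' data change from round to round. Guo, Lin and Tang proposed the algorithm CFL-R for this setting and bounded its communication complexity for convex and strongly convex objectives. We give a short, self-contained proof of their theorem. One negative term, supplied by smoothness and convexity, pays for both the clients' local movement and the server's step. No recursion for the local iterates is needed, and one step-size formula covers all cases. The resulting bounds keep only some of the original terms and do not depend on the drift growth constants. We also correct a misprinted power of the initial distance, and show that a centering property implicit in the original hypotheses cannot be dropped.

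## 1. Introduction

In Federated Learning (FL), clients train a shared model while keeping their data private. In FedAvg (McMahan et al., 2017), each client takes several stochastic gradient steps and a server averages the results. When the local data evolve, a client's objective deviates from the global one for two reasons: clients differ from each other, and rounds differ from each other.

CFL-R (Guo et al., 2021a) lets each client optimize the average of its present and past objectives. After $t$ rounds, this divides the variance of the round drift by $t$. The main result of that paper, its Theorems 4.1 and 4.2, turns this reduction into convergence rates. The proof bounds local gradients by the distance the client has moved, and that distance by the local gradients. It then unrolls a recursion, solves a quadratic inequality for the step size, and applies a different tuning lemma in each convexity regime.

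We avoid this loop by comparing each local gradient with the same client's gradient *at the global optimum*. The mean squared difference $Q$ controls every displacement in a round, and it also enters the progress inequality with a negative sign. It therefore cancels and never has to be estimated.

**Contribution.** We

- prove the CFL-R rates in both scenarios and both convexity regimes, for every server step size $\eta_g\ge1$, from a single one-round inequality;
- use the drift bounds only at the optimum, which removes the factor $1+A^2+B^2$ and several additive terms;
- isolate the centering property on which the rates depend, derive it from the original hypotheses, and give a counterexample without it.

## 2. Related Work

The only earlier proof of these rates that we know is Appendix B.4 of Guo et al. (2021a). It occupies their displays (31)–(84) and uses six technical lemmas, five of them imported. The sequel (Guo et al., 2021b) allows inexact memory of past objectives, but its stated rates have a slower noise term and do not imply the ones considered here.

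Standard analyses of FedAvg pair a progress lemma with a separate estimate of how far the local iterates move (Karimireddy et al., 2020; Khaled et al., 2020; Woodworth et al., 2020). The short expository proof of Wang et al. (2021, Section 6.1) also has this form, and assumes uniformly bounded gradient dissimilarity. Measuring heterogeneity only at the optimum follows Khaled et al. (2020).

The closest work in technique is the analysis of Random Reshuffling by Mishchenko et al. (2020), and we take the cancellation idea from there. They retain a Bregman divergence from the three-point identity and use it to absorb the movement within an epoch. Malinovsky et al. (2022) study reshuffling with server step sizes, and Patel et al. (2026, Appendix E) use a related absorption for Local SGD. Exponentially weighted averaging is standard (Stich, 2019). The variance computation and the use of Chebyshev's sum inequality are as in Guo et al. (2021a). Our contribution is to combine these ideas so that one cancellation handles a whole round of CFL-R. We prove every ingredient that we use.

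## 3. Continual Federated Learning Framework

### 3.1. Scenarios

There are $T$ rounds with $N$ clients in each. In **scenario S1**, every round has new clients. In **scenario S2**, the same clients return with new data.

### 3.2. Formulation

Client $i$ has a random objective $f_{t,i}:\mathbb R^d\to\mathbb R$ in round $t$. The global objective $f=\mathbb E f_{t,i}$ has a minimizer $\omega^\star$, with value $f^\star$. Put

$$\bar f_{t,i}=\frac1t\sum_{\tau=1}^t f_{\tau,i},\qquad \bar f_t=\frac1N\sum_{i=1}^N\bar f_{t,i}.$$

CFL-R replaces the past terms of $\bar f_{t,i}$ by quadratic models. The original theorem assumes that these models have exact gradients (zero *information loss*), and so do we. Round $t$ then starts from $y_{i,0}=\omega_t$ and computes, for $0\le k<K$,

$$g_{i,k}=\nabla\bar f_{t,i}(y_{i,k})+n_{i,k},\qquad y_{i,k+1}=y_{i,k}-\eta_l\,g_{i,k},$$

where $n_{i,k}$ is the mini-batch noise. The server sets

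$$\omega_{t+1}=\omega_t+\frac{\eta_g}{N}\sum_{i=1}^N(y_{i,K}-\omega_t).$$

Write $\eta=K\eta_l\eta_g$ for the effective step size. The initial model $\omega_1$ is fixed, and $F=\|\omega_1-\omega^\star\|>0$.

### 3.3. Distribution drift

The client drift $\delta_{t,i}$ and the round drift $\xi_{t,i}$ are zero-mean random vector fields such that

$$\nabla f=\nabla f_{t,i}+\delta_{t,i}+\xi_{t,i}.$$

We call random vectors $U,V$ *uncorrelated* if $\mathbb E\langle U,V\rangle=0$.

### 3.4. Assumptions

**Assumption 1 (Smoothness and convexity).** Every $f_{t,i}$, and hence $f$, is $L$-smooth and $\mu$-strongly convex, where $0\le\mu\le L$. The general convex case is $\mu=0$.

**Assumption 2 (Noise).** In round $t$, the $n_{i,k}$ are pairwise uncorrelated, $\mathbb E[n_{i,k}\mid\omega_t]=0$, and $\mathbb E\|n_{i,k}\|^2\le\sigma^2/t$.

CFL-R gives weight $1/t$ to a stochastic gradient of variance $\sigma^2$, so it even satisfies the bound $\sigma^2/t^2$. We keep the weaker bound used in the original analysis.

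**Assumption 3 (Bounded drift).** At every fixed point $u$,

$$\mathbb E\|\delta_{t,i}(u)\|^2\le G^2+B^2\|\nabla f(u)\|^2,\qquad \mathbb E\|\xi_{t,i}(u)\|^2\le D^2+A^2\|\nabla f(u)\|^2.$$

**Assumption 4 (Uncorrelated drift).** At every fixed point, each round drift is uncorrelated with all client drifts and with the round drifts of other rounds. In S1, client drifts of different rounds are uncorrelated. In S2, $\delta_{t,i}=\delta_i$.

This corresponds to Assumptions 5–6 of Guo et al. (2021a). The condition on $\xi$ across rounds is used in their (20)–(21) and stated explicitly in the sequel.

**Assumption 5 (Centering).** For all $t\le T$ and all $u$, $\ \mathbb E[\nabla\bar f_t(u)\mid\omega_t]=\nabla f(u)$.

The original proof uses centering between its (44) and (59), where the round objective is replaced by $f$. The sequel likewise takes the drifts to have zero mean given the model. Assumption 5 adds nothing to the original hypotheses, because equation (2) of Guo et al. (2021a) requires $f$ to be both the expectation and the average of the local objectives.

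**Proposition 3.1 (The original formulation is centered).** *If $f=\frac1{NT}\sum_{t,i}f_{t,i}$ and Assumptions 3–4 hold, then Assumption 5 holds.*

The drift assumptions enter the convergence proof only through the next lemma.

**Lemma 3.2 (Drift).** *Let $\zeta_t^2=(G^2+D^2)/t$ in S1 and $\zeta_t^2=G^2+D^2/t$ in S2. Then*

$$\mathbb E\|\nabla\bar f_{t,i}(\omega^\star)\|^2\le\zeta_t^2,\qquad \mathbb E\big[\bar f_t(\omega_t)-\bar f_t(\omega^\star)\big]=\mathbb Ef(\omega_t)-f^\star .$$

Proposition 3.1 is proved in Appendix C.1 and Lemma 3.2 in Appendix B.1.

## 4. Theoretical results

### 4.1. Convergence rate of CFL-R

As in the original analysis, the output is the weighted average

$$\hat\omega=\frac{\sum_{t=1}^Tq_t\omega_t}{\sum_{t=1}^Tq_t},\qquad q_t=\Big(1-\frac{\mu\eta}2\Big)^{-t}.$$

For a target accuracy $\varepsilon>0$, define

$$M=D+\frac{\sigma}{\sqrt{NK}},\qquad 
\Lambda=\begin{cases}\dfrac2\mu\log\Big(1+\dfrac{\mu F^2}{\varepsilon}\Big),&\mu>0,\\[2mm] 2F^2/\varepsilon,&\mu=0.\end{cases}$$

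**Theorem 4.1 (Convergence rate of CFL-R).** *Let Assumptions 1–5 hold and let $\eta_g\ge1$. Set $(P,R)=(0,\,M+G)$ in S1 and $(P,R)=(G,\,M)$ in S2. If*

$$T\ \ge\ \max\left\{4L\Lambda,\ \ \frac{24\Lambda P^2}{\varepsilon},\ \ 5R\sqrt{\frac{\Lambda(1+\log T)}{\varepsilon}},\ \ \frac{5\Lambda\sigma}{\eta_g}\sqrt{\frac{L}{K\varepsilon}}\right\},\tag{1}$$

*then CFL-R with $\eta_l=\Lambda/(K\eta_gT)$ satisfies $\mathbb Ef(\hat\omega)-f^\star\le\varepsilon$.*

The proof is in Appendix B. Substituting $\Lambda=\tilde O(1/\mu)$ or $\Lambda=2F^2/\varepsilon$ gives Table 1.

**Table 1: Rounds needed for accuracy $\varepsilon$.** Logarithms are suppressed and, as in the original statement, $L$ is treated as a constant. The bound of Guo et al. (2021a, Theorems 4.1–4.2) is the sum of the last two columns, with the correction in Remark 4.2.

| Case | Theorem 4.1 | Further terms in the original |
|---|---|---|
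| S2, $\mu>0$ | $\frac1\mu+\frac{G^2}{\mu\varepsilon}+\frac{M}{\sqrt{\mu\varepsilon}}+\frac{\sigma}{\mu\sqrt{K\varepsilon}}$ | $\frac{A^2+B^2}{\mu}+\frac{G}{\mu\sqrt\varepsilon}+\sqrt[3]{\frac{D^2}{\mu^2\varepsilon}}$ |
| S2, $\mu=0$ | $\frac{F^2}\varepsilon+\frac{G^2F^2}{\varepsilon^2}+\frac{MF}{\varepsilon}+\frac{\sigma F^2}{\sqrt{K\varepsilon^3}}$ | $\frac{(A^2+B^2)F^2}{\varepsilon}+\frac{GF^2}{\sqrt{\varepsilon^3}}+\frac{\sqrt[3]{D^2F^4}}{\varepsilon}$ |
| S1, $\mu>0$ | $\frac1\mu+\frac{M+G}{\sqrt{\mu\varepsilon}}+\frac{\sigma}{\mu\sqrt{K\varepsilon}}$ | $\frac{A^2+B^2}{\mu}+\sqrt[3]{\frac{G^2+D^2}{\mu^2\varepsilon}}$ |
| S1, $\mu=0$ | $\frac{F^2}\varepsilon+\frac{(M+G)F}{\varepsilon}+\frac{\sigma F^2}{\sqrt{K\varepsilon^3}}$ | $\frac{(A^2+B^2)F^2}{\varepsilon}+\frac{\sqrt[3]{(G^2+D^2)F^4}}{\varepsilon}$ |

**Remark 4.2 (A misprint).** The original convex bounds print $(1+A^2+B^2)F/\varepsilon$. The power should be $F^2$, which is what their Lemma A.2 yields. The printed term cannot hold uniformly in $F$. On a quadratic without noise or drift, rescaling $(F,\varepsilon)$ to $(\lambda F,\lambda^2\varepsilon)$ leaves the required number of rounds unchanged but divides $F/\varepsilon$ by $\lambda$.

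### 4.2. Connection with prior work

**FedAvg.** Replace $\bar f_{t,i}$ by $f_{t,i}$ and the noise bound $\sigma^2/t$ by $\sigma^2$ throughout. Then $\zeta_t^2=G^2+D^2$, and the same proof gives Theorem 4.1 with $P^2=G^2+D^2+\sigma^2/(NK)$ and $R=0$. This recovers Theorems 4.3 and 4.5 of Guo et al. (2021a), with the same correction.

**Continual learning.** Taking $N=1$ and $G=B=0$ gives the single-learner case considered in their Theorem 4.6.

## 5. The Noisy Quadratic Model

One might hope to assume only that the drifts have zero mean at fixed points. This is insufficient, because the current model depends on the stored objectives. The failure already occurs in a one-dimensional instance of the noisy quadratic model used in the original experiments.

**Proposition 5.1 (Centering cannot be dropped).** *Let $N=K=1$, $\sigma=0$, $\omega_1=1$ and $f_{t,1}(\omega)=\frac a2\omega^2-X_t\omega$, where $0<a\le1$ and the $X_t$ are independent standard normal variables. There is no information loss, and Assumptions 1–4 hold with $L=D=F=1$, $A=B=G=0$ and any $\mu\in[0,a]$. For all deterministic step sizes and averaging weights,*

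$$\mathbb Ef(\hat\omega)-f^\star\ge\frac{a}{2(1+Ta^2)}.$$

The proof is in Appendix C.2. For $a=\mu=1$, accuracy $\varepsilon$ needs $T\ge1/(2\varepsilon)-1$, whereas Table 1 would give $\tilde O(\varepsilon^{-1/2})$. For $a=4\varepsilon$ and $\mu=0$, it needs $T\ge1/(16\varepsilon^2)$, whereas Table 1 would give $\tilde O(\varepsilon^{-1})$.

So neither the original rates nor ours extend to independently sampled data that are stored and reused. They do apply, for example, when a fixed pool of data is dealt afresh into $N$ equal random shares in every round, since then $\bar f_t=f$.

## 6. Conclusion

The convergence rates of CFL-R follow from a variance computation at the optimum, one cancellation per round, and one telescoping sum. The argument gives explicit constants, removes several terms from the original bounds, and uses centering in exactly one step.

## A. Techniques

We need one textbook fact (cf. Nesterov, 2004, Theorem 2.1.5).

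**Lemma A.1 (Three-point inequality).** *If $h$ is convex and $L$-smooth, then for all $x,y,u$,*

$$\langle\nabla h(y),x-u\rangle\ \ge\ h(x)-h(u)+\frac1{2L}\|\nabla h(y)-\nabla h(u)\|^2-\frac L2\|x-y\|^2 .$$

*Proof.* Let $a=\nabla h(y)-\nabla h(u)$. Bound $h(u+a/L)$ from below by convexity at $y$ and from above by smoothness at $u$. Comparing the two bounds gives

$$h(y)+\langle\nabla h(y),u-y\rangle+\frac1{2L}\|a\|^2\le h(u).$$

Add the inequality $h(x)\le h(y)+\langle\nabla h(y),x-y\rangle+\frac L2\|x-y\|^2$. ∎

## B. Convergence rate of CFL-R

### B.1. Proof of Lemma 3.2

Since $\nabla f(\omega^\star)=0$, we have $\nabla\bar f_{t,i}(\omega^\star)=-\frac1t\sum_{\tau\le t}(\delta_{\tau,i}+\xi_{\tau,i})(\omega^\star)$. Expand the square using Assumptions 3–4. The round drifts contribute at most $D^2/t$. The client drifts contribute at most $G^2/t$ in S1 and $G^2$ in S2.

For the second claim, condition on $\omega_t$ and integrate Assumption 5 along the segment from $\omega^\star$ to $\omega_t$. The gradients are Lipschitz, so one exceptional null set serves for all $u$. ∎

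### B.2. Progress in one round

Put $r_t=\mathbb E\|\omega_t-\omega^\star\|^2$ and $e_t=\mathbb Ef(\omega_t)-f^\star$. All iterates have finite second moments, by Assumptions 1–3.

**Lemma B.1.** *If $\eta_g\ge1$ and $L\eta\le1/4$, then*

$$r_{t+1}\le r_t-2\eta e_t+4\eta^2V_t,\qquad\text{where}\quad V_t=\zeta_t^2+\frac{\sigma^2}{NKt}+\frac{L\eta\sigma^2}{K\eta_g^2}.$$

*Proof.* Let $\overline{\mathbb E}$ denote expectation followed by averaging over $1\le i\le N$ and $0\le k<K$. Split each direction as

$$g_{i,k}=a_{i,k}+\nabla\bar f_{t,i}(\omega^\star)+n_{i,k},\qquad a_{i,k}=\nabla\bar f_{t,i}(y_{i,k})-\nabla\bar f_{t,i}(\omega^\star),$$

and set $Q=\overline{\mathbb E}\|a_{i,k}\|^2$. The server and client displacements are

$$\omega_t-\omega_{t+1}=\frac{\eta}{NK}\sum_{i,k}g_{i,k},\qquad \omega_t-y_{i,k}=\frac{\eta}{\eta_gK}\sum_{j<k}g_{i,j}.$$

Apply $\|u+v+w\|^2\le3(\|u\|^2+\|v\|^2+\|w\|^2)$ to the three parts of each sum. Bound the first two parts by Cauchy–Schwarz and Lemma 3.2, and the third by Assumption 2. Since $\eta_g\ge1$, this gives

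$$\mathbb E\|\omega_t-\omega_{t+1}\|^2\le3\eta^2\Big(Q+\zeta_t^2+\frac{\sigma^2}{NKt}\Big),\qquad 
\overline{\mathbb E}\|\omega_t-y_{i,k}\|^2\le3\eta^2\Big(Q+\zeta_t^2+\frac{\sigma^2}{K\eta_g^2}\Big).\tag{2}$$

The noise has zero mean given $\omega_t$, so

$$\begin{aligned}
r_{t+1}&=r_t-2\eta\,\overline{\mathbb E}\langle\nabla\bar f_{t,i}(y_{i,k}),\,\omega_t-\omega^\star\rangle+\mathbb E\|\omega_t-\omega_{t+1}\|^2\\
&\le r_t-2\eta e_t-\frac\eta LQ+L\eta\,\overline{\mathbb E}\|\omega_t-y_{i,k}\|^2+\mathbb E\|\omega_t-\omega_{t+1}\|^2\\
&\le r_t-2\eta e_t-\frac\eta LQ+4\eta^2(Q+V_t).
\end{aligned}$$

The second line uses Lemma A.1 with $h=\bar f_{t,i}$ and the identity in Lemma 3.2. The third uses (2) and $3(1+L\eta)\le4$. Finally, $4\eta^2\le\eta/L$, so the terms in $Q$ can be dropped. ∎

### B.3. Proof of Theorem 4.1

Here $\eta=\Lambda/T$, which is at most $1/(4L)$ by (1). Assumption 1 gives $e_t\ge\frac\mu2r_t$. Apply this to one of the two copies of $\eta e_t$ in Lemma B.1 and multiply by $q_t$:

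$$\eta q_te_t\le q_{t-1}r_t-q_tr_{t+1}+4\eta^2q_tV_t .$$

Let $W=\sum_{t=1}^Tq_t$. Summing over $t$ and using the convexity of $f$,

$$\mathbb Ef(\hat\omega)-f^\star\le\frac{F^2}{\eta W}+\frac{4\eta}{W}\sum_{t=1}^Tq_tV_t.\tag{3}$$

The first term is at most $\varepsilon/2$, because $q_t\ge e^{\mu\eta t/2}$ implies

$$\eta W\ge\int_0^{\Lambda}e^{\mu s/2}\,ds=\frac{2F^2}{\varepsilon}.$$

For the second term, $q_t$ is nondecreasing and $V_t$ is nonincreasing. Hence $\sum_{s,t}(q_s-q_t)(V_s-V_t)\le0$, which says that $\frac1W\sum_tq_tV_t\le\frac1T\sum_tV_t$. In both scenarios $\zeta_t^2+\sigma^2/(NKt)\le P^2+R^2/t$. By (1), the second term of (3) is therefore at most

$$\frac{4\Lambda P^2}{T}+\frac{4\Lambda R^2(1+\log T)}{T^2}+\frac{4L\Lambda^2\sigma^2}{K\eta_g^2T^2}\ \le\ \frac\varepsilon6+\frac{4\varepsilon}{25}+\frac{4\varepsilon}{25}\ <\ \frac\varepsilon2 .\qquad∎$$

## C. The centering assumption

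### C.1. Proof of Proposition 3.1

Fix $u$ and let $d_t=\frac1N\sum_i(\delta_{t,i}+\xi_{t,i})(u)$. The hypothesis on $f$ gives $\sum_{t=1}^Td_t=0$. For $s\ne t$, Assumption 4 shows that $\mathbb E\langle d_s,d_t\rangle$ equals $0$ in S1 and $\mathbb E\|\frac1N\sum_i\delta_i(u)\|^2\ge0$ in S2. Hence

$$\sum_t\mathbb E\|d_t\|^2\le\mathbb E\Big\|\sum_td_t\Big\|^2=0.$$

Every $d_t$ thus vanishes almost surely, and so $\nabla\bar f_t(u)=\nabla f(u)$ almost surely. ∎

### C.2. Proof of Proposition 5.1

We have $f(\omega)=\frac a2\omega^2$, $\delta_{t,1}=0$ and $\xi_{t,1}=X_t$, so Assumptions 1–4 hold. The objectives equal their quadratic models, so no information is lost. The update is the affine combination

$$\omega_{t+1}=(1-\eta a)\,\omega_t+\eta a\cdot\frac1t\sum_{\tau\le t}\frac{X_\tau}{a}.$$

By induction, $\hat\omega=c_0+\sum_{t=1}^Tc_tX_t/a$ for deterministic coefficients with $\sum_{t=0}^Tc_t=1$. Cauchy–Schwarz gives

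$$1\le(1+Ta^2)\Big(c_0^2+\frac1{a^2}\sum_{t=1}^Tc_t^2\Big)=(1+Ta^2)\,\mathbb E\hat\omega^2 .$$

Since $f(\hat\omega)-f^\star=\frac a2\hat\omega^2$, the claim follows. ∎
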